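# Fluctuations of Non-Convex Generalized Linear Models in High Dimensions: Central limit theorems around the replica formula

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-convex generalized linear models with Gaussian data, the replica-symmetric formula is known to give the limit of the minimum risk under the replicon condition. That result is a law of large numbers, and we determine the next order. The minimum risk is within $d^{-1/2}$ of the formula, up to logarithms. If the loss is smooth and the replica potential has an isolated minimum of finite order, the fluctuations are Gaussian with an explicit variance. If that minimum is non-degenerate, the global minimizer can be coupled with its replica prediction so that the Euclidean error, over all $d$ coordinates together, is polylogarithmic. These results allow non-separable regularizers, and hence correlated designs. For smooth separable problems we also prove central limit theorems for the overlaps, the estimation error and other coordinate averages of the minimizer. The proof builds the design matrix from $O(\log d)$ martingale increments and applies Gordon's inequality to what remains. We apply it to the Tukey and Cauchy losses and to spectral estimators.

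## 1 Introduction

Many estimators in robust statistics and signal processing minimize a non-convex empirical risk. When sample size and dimension are comparable, the replica method predicts their performance through a few scalar equations. This paper studies the deviations from that prediction.

We observe $n=\alpha d$ independent pairs $(x_\mu,y_\mu)$, with $x_\mu\sim N(0,I_d)$ and $y_\mu\sim P_{\rm out}(\cdot\mid s_\mu)$, where $s_\mu=\langle e_0,x_\mu\rangle$. The deterministic unit vector $e_0$ is the direction of the teacher, whose norm is absorbed in the channel. Let $X$ have rows $x_\mu$, and put

$$\mathcal A_d(w)=\frac1d\Big[\mathcal L\Big(\frac{Xw}{\sqrt d}\Big)+\mathcal R(w)\Big],\qquad \mathcal L(z)=\sum_{\mu=1}^nL(y_\mu,z_\mu).\tag{1}$$

We write $\mathcal A_d^\star$ for the minimum over the shell $\mathcal K=\{w:q_-\le\|w\|^2/d\le q_+\}$, and $\hat w$ for any measurable choice of minimizer.

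For separable $\mathcal R$, Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala [1, Theorem 2.1] show that $\mathcal A_d^\star$ and functions of the overlaps of $\hat w$ converge to their replica-symmetric values. They assume weak convexity and the replicon condition. Their proof matches Gordon's lower bound with a message passing algorithm run for a fixed number of steps, and gives neither a rate nor a limit law.

We strengthen both conclusions to central limit theorems, centered at the replica values and with explicit variances. In the non-degenerate case the normal approximation has error $d^{-1/2}$ up to logarithms, and $\hat w$ lies within polylogarithmic distance of an explicit function of a Gaussian vector. Both orders are optimal up to the logarithms. Separability is needed only in the limit theorem for observables.

As in [1], we stay in the replica-symmetric regime. The limit theorems require more than [1] does: a smooth loss, and growth of the replica potential away from its minimum.

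### 1.1 Further related works

**Gaussian comparison.** Gordon's inequality [2, 3] gives finite-sample descriptions of convex estimators such as the Lasso [4, 5]. The usual argument locates the unnormalized minimum to within $\sqrt d$, which is the size of the fluctuations studied here. We apply the inequality after conditioning on an iterative construction, an idea due to Celentano [6].

**Approximate message passing.** Revealing a Gaussian matrix along adaptive directions goes back to Bolthausen [7] and Bayati and Montanari [8]. Non-asymptotic decompositions and couplings were developed by Li and Wei [9] and Reeves [10]. Orthogonal martingale increments appear in Montanari's incremental algorithm [11]. Our coupling combines these ideas in such a way that errors are never fed back into the iteration.

**Non-convex risks and spin glasses.** Montanari and Saeed [12] prove topological trivialization of non-convex empirical risks at large $\alpha$; see also [13] on non-convex M-estimators. Limiting free energies of perceptron models beyond replica symmetry are identified in [14, 15] and bounded in [16]. Fluctuation results include those of Chen, Dey and Panchenko [17] for spin glasses in a field, and of Du, Gong, Huang and Li [18] for free energies of symmetric perceptrons. We know of no earlier central limit theorem for the general non-convex problem (1).

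**Notation.** We fix $K\ge2$. The constants $c,C>0$ depend only on $K$ and on the exponent $p$ below, and $d$ is large. An event has *overwhelming probability* if, for each $\ell$, it fails with probability at most $e^{-(\log d)^\ell}$ for large $d$. We write $Y=\tilde O(\beta)$ if for each $\ell$ there is $C_\ell$ such that

$$\mathbb P\big(\|Y\|>(\log d)^{C_\ell}\beta\big)\le e^{-(\log d)^\ell}\qquad\text{for }d\ge C_\ell.$$

Norms are Euclidean or operator norms, without normalization. We put $\overline Y=Y-\mathbb EY$, and $d_W$ is the Wasserstein-1 distance.

## 2 Statement of Main Result

All assumptions concern the given values of $n$ and $d$.

**Assumption 2.1 (Data, loss and regularizer).** We have $K^{-1}\le\alpha\le K$, $q_+\le K$ and $\mathbb Ee^{|y_1|/K}\le K$. The loss is measurable and satisfies

$$|L(y,0)|\le K(1+|y|)^K,\qquad |L(y,z)-L(y,z')|\le K(1+|y|+|z|+|z'|)^K|z-z'|.\tag{2}$$

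The function $\mathcal R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous, with $\mathcal R(0)\le Kd$.

We call the loss *smooth* if $\partial_zL$ also satisfies (2). Define the envelopes

$$\mathcal M_V(\omega)=\min_{z\in\mathbb R^n}\Big\{\mathcal L(z)+\frac{\|z-\omega\|^2}{2V}\Big\},\qquad \mathcal N_\eta(v)=\min_{w\in\mathbb R^d}\Big\{\mathcal R(w)+\frac\eta2\|w\|^2-\langle v,w\rangle\Big\}.\tag{3}$$

The first is a sum of scalar envelopes $M_V(y_\mu,\omega_\mu)$. Multipliers $\theta=(V,\kappa,\nu,\eta)\in(0,K]\times[0,K]\times[-K,K]^2$ are *admissible* if both problems are coercive, in the sense that

$$2VL(y,z)+z^2\ge z^2/K-K(1+|y|)^K,\qquad \mathcal R(w)+\tfrac\eta2\|w\|^2\ge\|w\|^2/K-Kd .$$

The order parameters $x=(m,\sigma,\tau)$ range over

$$\mathcal X=\{\sigma\ge0,\ \ q_-\le q\le q_+,\ \ 0\le\tau\le\sqrt{q_+}+1\},\qquad q:=m^2+\sigma^2.$$

Let $g\sim N(0,I_d)$ and $h\sim N(0,I_n)$ be independent of each other and of $(s,y)$. The replica potential is

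$$\mathcal E(x,\theta)=\frac1d\mathbb E\mathcal M_V(ms+\sigma h)+\frac1d\mathbb E\mathcal N_\eta(\nu\sqrt d\,e_0+\kappa g)-\frac{\tau^2}{2V}+\kappa\tau+\nu m-\frac{\eta q}2.\tag{4}$$

Fix $x_*\in\mathcal X$ and an admissible $\theta_*$, with $\tau_*=\kappa_*V_*$ and $\sigma_*,\kappa_*,V_*\ge1/K$. Put $\mathcal A^\star=\mathcal E(x_*,\theta_*)$.

**Assumption 2.2 (Weak convexity and stationarity).** At $\theta_*$, both objectives in (3) are $K^{-1}$-strongly convex. Denote their minimizers by $P(\omega)$ and $F(v)$, put $\phi(\omega)=(\omega-P(\omega))/V_*$, and define

$$\omega=m_*s+\sigma_*h,\quad v=\nu_*\sqrt d\,e_0+\kappa_*g,\quad w^0=F(v),\quad z^0=P(\omega),\quad f^0=\phi(\omega).\tag{5}$$

For some $|\lambda|\le K$,

$$\begin{aligned}&\mathbb E\langle e_0,w^0\rangle/\sqrt d=m_*,&&\mathbb E\|w^0\|^2/d=q_*,&&\mathbb E\langle g,w^0\rangle/d=\kappa_*V_*,\\ &\mathbb E\|f^0\|^2/d=\kappa_*^2,&&\mathbb E\langle s,f^0\rangle/d=(\eta_*+\lambda)m_*-\nu_*,&&\mathbb E\langle h,f^0\rangle/d=(\eta_*+\lambda)\sigma_*.\end{aligned}\tag{6}$$

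Moreover, one of the following holds.

- **(a)** $\lambda=0$ and $q_-+1/K\le q_*\le q_+-1/K$.
- **(b)** For $|\eta-\eta_*|\le1/(2K)$, the minimizer $w_\eta$ in $\mathcal N_\eta(v)$ satisfies $\big|\mathbb E\|w_\eta\|^2/d-q_*\big|\ge|\eta-\eta_*|/K$.

Equations (6) express stationarity of $\mathcal E$, with $\lambda$ the multiplier of the shell constraint. Condition (b) serves when that constraint is active.

**Assumption 2.3 (Replicon condition).** With $\chi_L=\mathbb E\|\nabla\phi(\omega)\|_F^2/d$ and $\chi_R=\mathbb E\|\nabla F(v)\|_F^2/d$, we have $\Lambda:=\chi_L\chi_R\le1-1/K$.

**Assumption 2.4 (Global optimality of order $p\in[2,\infty]$).** For every $x\in\mathcal X$,

$$\sup_{\theta\text{ admissible}}\Big\{\mathcal E(x,\theta)-K^{-1}\|(x,\theta)-(x_*,\theta_*)\|^p\Big\}\ge\mathcal A^\star.$$

For $p=\infty$ the subtracted term is omitted.

*Remark 2.1.* For separable $\mathcal R$ and $V=\tau/\kappa$, (4) is the potential derived in [1, Section 6], up to normalization of the teacher. Assumption 2.3 is the condition of [1], with the denoiser differentiated in its field $v$. For $p=\infty$, Assumption 2.4 says that $\mathcal A^\star=\min_x\sup_\theta\mathcal E$. If $L$ is bounded below, this holds for any stationary point realizing the sup-inf of [1]: take $\theta=(\tau/\kappa_*,\kappa_*,\nu_*,\eta_*)$. The case $p=2$ is that of a unique non-degenerate optimum.

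The last assumption is used only for the fluctuations of observables.

**Assumption 2.5 (Smooth separable model).** We have $\mathcal R(w)=\sum_iR(w_i)$, the first two derivatives of $R$ and $L(y,\cdot)$ satisfy (2), and $\|e_0\|_\infty\le(\log d)^K/\sqrt d$. Either case (a) holds, and we append to (6) the equation $\lambda=0$, or $q_-=q_+$, and we append $q=q_+$. The Jacobian of these seven equations in $(m,\sigma,V,\kappa,\nu,\eta,\lambda)$ has an inverse of norm at most $K$.

An *observable* is a function $\Psi(w)=\sum_i\psi_i(w_i)$ with $\psi_i\in C^2$, $|\psi_i''|\le K$ and $|\psi_i(0)|+|\psi_i'(0)|\le(\log d)^K$. Replace $\mathcal R$ by $\mathcal R+t\Psi$, and let dots denote the derivatives at $t=0$ of the solution of the seven equations. Omitting stars, the variances in our theorem are

$$\Sigma=\frac1d\operatorname{Var}\mathcal M_V(\omega)+\frac1d\operatorname{Var}\mathcal N_\eta(v)-\kappa^2q,\tag{7}$$

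$$\begin{aligned}\Sigma_\Psi={}&\frac1d\operatorname{Var}\Big(\langle f^0,\dot ms+\dot\sigma h\rangle-\frac{\dot V}2\|f^0\|^2\Big)+\frac1d\operatorname{Var}\Big(\Psi(w^0)-\langle w^0,\dot\nu\sqrt d\,e_0+\dot\kappa g\rangle+\frac{\dot\eta}2\|w^0\|^2\Big)\\&-(\dot\kappa m+\kappa\dot m)^2-(\dot\kappa\sigma+\kappa\dot\sigma)^2.\end{aligned}$$

Finally, let $\varepsilon_d=d^{(p-2)/(2p-2)}$. Thus $\varepsilon_d=1$ for $p=2$, $\varepsilon_d=o(\sqrt d)$ for finite $p$, and $\varepsilon_d=\sqrt d$ for $p=\infty$.

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. In parts 2–4, suppose also that the loss is smooth and $p<\infty$.*

1. *(Rate.)* $\mathcal A_d^\star=\mathcal A^\star+\tilde O(d^{-1/2})$.

2. *(Minimizer.) The data and $(g,h)$ can be coupled so that, uniformly in $w\in\mathcal K$,*
$$\mathcal A_d(w)-\mathcal A_d^\star\ge c\big(\|w-w^0\|/\sqrt d\big)^p-\tilde O(\varepsilon_d/d).$$
*In this coupling, $\|\hat w-w^0\|+\|X\hat w/\sqrt d-z^0\|=\tilde O(\varepsilon_d)$.*

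3. *(Fluctuations of the minimum.) We have $\Sigma\ge c$ and*
$$d_W\Big(\sqrt d\,(\mathcal A_d^\star-\mathcal A^\star),\,N(0,\Sigma)\Big)\le(\log d)^C\frac{\varepsilon_d}{\sqrt d}.$$

4. *(Fluctuations of observables.) If $p=2$ and Assumption 2.5 holds, every observable satisfies*
$$d_W\Big(\frac{\Psi(\hat w)-\mathbb E\Psi(w^0)}{\sqrt d},\,N(0,\Sigma_\Psi)\Big)\le\frac{(\log d)^C}{\sqrt d}.$$

Taking $\psi_i(w)=c_1\sqrt d\,e_{0,i}w+c_2w^2$ gives joint asymptotic normality of the overlaps $\langle e_0,\hat w\rangle/\sqrt d$ and $\|\hat w\|^2/d$. This covers the estimation error and, by the delta method, any test error that is smooth in the overlaps.

*Remark 2.2.* For problems invariant under $w\mapsto-w$, one may intersect $\mathcal K$ with $\{\langle e_0,w\rangle\ge0\}$ and $\mathcal X$ with $\{m\ge0\}$. If $m_*\ge1/K$, the proofs are unchanged, since this constraint is inactive near $w^0$.

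## 3 Applications of the Main Result

The hypotheses of Sections 3.1 and 3.2 are verified in Appendix A. In both, $\mathcal R=0$ and (7) becomes

$$\Sigma=\alpha\operatorname{Var}M_{V_*}(y_1,\omega_1)-\frac{\sigma_*^4}{2V_*^2}.$$

By rotation invariance, the bound on $\|e_0\|_\infty$ is no restriction for the overlaps.

### 3.1 Robust M-Estimation with Non-Convex Losses

Let $y=\sqrt\rho\,s+\xi$, where the independent noise $\xi$ is a finite mixture of centered non-degenerate Gaussians. Let $L(y,z)=\varphi(y-z)$, with $\varphi$ the Tukey biweight or the Cauchy loss, and let $q_-=0<\rho<q_+$. For every sufficiently large fixed $\alpha$, the assumptions hold with $p=2$. The training loss and the estimation error of the global minimizer are therefore asymptotically normal around their replica values.

Least squares with unit noise and $\alpha>1$ gives an exact check. Our formulas yield $\Sigma=(\alpha-1)/2$, in agreement with $d\mathcal A_d^\star\sim\chi^2_{n-d}/2$. For $\Psi$ equal to half the squared distance to the teacher, they yield $\Sigma_\Psi=\alpha/(2(\alpha-1)^3)$, in agreement with $2\Psi(\hat w)\sim d\chi_d^2/\chi^2_{n-d+1}$. This variance differs from $\operatorname{Var}\Psi(w^0)/d$, so no coupling achieves $\|\hat w-w^0\|=o(1)$.

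### 3.2 Spectral Methods

Let $L(y,z)=-\mathcal T(y)z^2/2$ with $\mathcal T$ bounded, and let $q_\pm=1$. Then $-2\mathcal A_d^\star$ is the top eigenvalue of $d^{-1}\sum_\mu\mathcal T(y_\mu)x_\mu x_\mu^\top$. Put

$$\zeta_1(V)=\alpha\mathbb E\frac{\mathcal T(y_1)s_1^2}{1-V\mathcal T(y_1)},\qquad\zeta_2(V)=\frac1V+\alpha\mathbb E\frac{\mathcal T(y_1)}{1-V\mathcal T(y_1)}.$$

Suppose that $\zeta_1(V_*)=\zeta_2(V_*)$ and $\zeta_2'(V_*)<0$ for some $V_*>0$ with $V_*\sup\mathcal T<1$. This is the weak recovery regime of [19, 20]. Throughout it the assumptions hold with $p=2$, so the top eigenvalue and the absolute overlap of its eigenvector are asymptotically normal.

### 3.3 Correlated Designs

If $x_\mu\sim N(0,S)$ with $S\succ0$, the substitution $w\mapsto S^{1/2}w$ gives an isotropic model with regularizer $\mathcal R(S^{-1/2}\,\cdot\,)$. This is generally non-separable. Parts 1–3 apply whenever the transformed model satisfies the assumptions, with the shell measured in the norm induced by $S$. They require no smoothness of $\mathcal R$, so penalties such as SCAD and MCP are allowed.

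## 4 Outline of Proof

In Section 5 we construct $X$, $g$ and $h$ together with a scalar $\gamma=\tilde O(1)$. We then compare the unnormalized minimum with

$$\Phi=\mathcal M_{V_*}(\omega)+\mathcal N_{\eta_*}(v)+dc_*-\sqrt d\,\gamma,\qquad c_*=\frac{V_*\kappa_*^2}2+\nu_*m_*-\frac{\eta_*q_*}2.\tag{8}$$

**Proposition 4.1.** *Uniformly in $w\in\mathcal K$,*
$$d\mathcal A_d(w)\ge\Phi+cd\big(\|w-w^0\|/\sqrt d\big)^p-\tilde O(\varepsilon_d),$$
*where the middle term is omitted if $p=\infty$.*

**Proposition 4.2.** *We have $Xw^0/\sqrt d=z^0+\tilde O(1)$ and $d\mathcal A_d^\star\le\Phi+\tilde O(\sqrt d)$. If the loss is smooth, then $d\mathcal A_d^\star\le\Phi+\tilde O(1)$.*

The replicon condition is used twice. It makes the construction terminate in $O(\log d)$ steps, and it provides a contraction that confines competitors of $w^0$ in Gordon's auxiliary problem.

Next, $\sqrt d\,\gamma$ is a difference of two discrete stochastic integrals, up to $\tilde O(1)$. This gives the normality of $\Phi$ and the negative term in (7). For part 4 we run the construction on the pair formed by $w^0$ and its response to the perturbation $\Psi$.

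## 5 Preliminaries

### 5.1 Envelopes and Concentration

**Lemma 5.1.** *Let $\theta$ be admissible, and let $z$ and $w$ attain $\mathcal M_V(\omega')$ and $\mathcal N_\eta(v')$.*

*(i) The quantities $|z_\mu|$, $|M_V(y_\mu,\omega'_\mu)|$, and the local Lipschitz constant of the latter in $(V,\omega'_\mu)$ are at most $C(1+|y_\mu|+|\omega'_\mu|)^C$. Also $\|w\|\le C(\sqrt d+\|v'\|)$.*

*(ii) The maps $P,\phi,F$ are $C$-Lipschitz, and*
$$w=F\big(v'+(\eta_*-\eta)w\big),\qquad z=P\big(\omega'+(V_*/V-1)(\omega'-z)\big).$$

*Proof.* Comparison with the value at zero bounds the minimizers. Optimality bounds $u=(\omega'_\mu-z_\mu)/V$ by the local Lipschitz constant of $L$ at $z_\mu$. Almost everywhere, the derivatives of $M_V$ in $\omega'_\mu$ and $V$ are $u$ and $-u^2/2$. This proves (i). Strong convexity gives the Lipschitz bounds in (ii), and the two identities restate the first-order optimality conditions. ∎

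Call $Y$ *moderate* if $\|Y\|_{L^r}\le(r\log d)^C$ for all $r\ge2$. Markov's inequality then gives $Y=\tilde O(1)$.

**Lemma 5.2.** *(i) If $Y$ is a locally Lipschitz function of standard Gaussians and $\|\nabla Y\|/\beta$ is moderate, then $\overline Y=\tilde O(\beta)$.*

*(ii) If $Y$ is a sum of $O(d)$ independent moderate variables, then $\overline Y=\tilde O(\sqrt d)$.*

*(iii) If a vector $Y$ is a $C$-Lipschitz function of standard Gaussians, or has $O(d)$ independent moderate entries, then $\|Y\|=(\mathbb E\|Y\|^2)^{1/2}+\tilde O(1)$.*

*Proof.* Part (i) follows from the Gaussian inequality $\|\overline Y\|_{L^r}\le C\sqrt r\,\|\nabla Y\|_{L^r}$, which also gives the first case of (iii). After truncation at a power of $\log d$, Bernstein's inequality gives (ii). In the second case of (iii) it gives $\|Y\|^2-\mathbb E\|Y\|^2=\tilde O(1+(\mathbb E\|Y\|^2)^{1/2})$, which suffices. ∎

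We also use that an $N\times N'$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{N'}+\tilde O(1)$.

### 5.2 Technical Framework

**Theorem 5.3 (Gordon [2, 3]).** *Let $a(i)\in\mathbb R^d$, $b(j)\in\mathbb R^n$ and $\psi(i,j)\in\mathbb R$ be continuous on compact index sets. For independent standard Gaussian $\tilde X,\tilde g,\tilde h$,*

$$\mathbb P\Big(\min_i\max_j\,\{b^\top\tilde Xa+\psi\}\le0\Big)\le2\,\mathbb P\Big(\min_i\max_j\,\{\|a\|\langle\tilde h,b\rangle-\|b\|\langle\tilde g,a\rangle+\psi\}\le0\Big).$$

We state the coupling for $k\in\{1,2\}$ columns. Only part 4 needs $k=2$.

Let $\mathsf m\in\mathbb R^k$, and let $Q,\hat Q\succeq0$ be $k\times k$ matrices, all deterministic and of size $\tilde O(1)$. Let $\mathsf g\in\mathbb R^{d\times k}$ and $\mathsf h\in\mathbb R^{n\times k}$ have independent rows with laws $N(0,\hat Q)$ and $N(0,Q)$. Consider $W=W(\mathsf g)\in\mathbb R^{d\times k}$ and $U=U(s,y,\mathsf h)\in\mathbb R^{n\times k}$ such that

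$$\mathbb EW^\top e_0=\sqrt d\,\mathsf m,\qquad\mathbb EW^\top W=d(\mathsf m\mathsf m^\top+Q),\qquad\mathbb EU^\top U=d\hat Q.\tag{9}$$

We require that $U$ acts row by row and has moderate entries. We require the same of $W$, unless $k=1$ and $W=w^0$.

For $0\preceq S\preceq\hat Q$, split $\mathsf g$ into independent parts with row covariances $S$ and $\hat Q-S$. Let $W_S$ be the conditional expectation of $W$ given the first part. Define $U_S$ for $0\preceq S\preceq Q$ in the same way, conditioning also on $(s,y)$. The maps

$$\mathcal C_W(S)=\mathbb EW_S^\top W_S/d-\mathsf m\mathsf m^\top,\qquad\mathcal C_U(S)=\mathbb EU_S^\top U_S/d$$

are increasing, with values in the matrix intervals $[0,Q]$ and $[0,\hat Q]$. Hence the sequences

$$Q_0=\hat Q_0=0,\qquad Q_j=\mathcal C_W(\hat Q_{j-1}),\qquad\hat Q_j=\mathcal C_U(Q_j)$$

are increasing. We call $(W,U)$ *contracting* if $\operatorname{tr}(Q-Q_{T-1})+\operatorname{tr}(\hat Q-\hat Q_{T-1})\le d^{-2}$ for some $T\le C\log d$. In that case we reset $Q_T=Q$ and $\hat Q_T=\hat Q$, and put

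$$a_0=\mathsf m^\top,\qquad a_j=(Q_j-Q_{j-1})^{1/2},\qquad b_j=(\hat Q_j-\hat Q_{j-1})^{1/2}\qquad(1\le j\le T).$$

Stack these blocks vertically into matrices $A$ and $B$. Take standard Gaussian blocks $g_j\in\mathbb R^{d\times k}$ and $h_j\in\mathbb R^{n\times k}$, independent of each other and of $(s,y)$. Set

$$G=(g_1,\dots,g_T),\quad H=(s,h_1,\dots,h_T),\quad\mathsf g=\sum_{j\ge1}g_jb_j,\quad\mathsf h=\sum_{j\ge1}h_ja_j.$$

Let $W_j=\mathbb E[W\mid g_1,\dots,g_j]$ for $j\ge0$. Let $U_j=\mathbb E[U\mid s,y,h_1,\dots,h_j]$ for $j\ge1$, and $U_0=0$.

**Lemma 5.4 (Coupling).** *Let $(W,U)$ be contracting. There are matrices $E=(e_0,E_1,\dots,E_T)$ and $E'=(E'_1,\dots,E'_T)$ with orthonormal columns, and a matrix $\Gamma=\tilde O(1)$, all functions of $(y,G,H)$, with the following properties. Let $\Pi=I-EE^\top$ and $\Pi'=I-E'E'^\top$, and let $\tilde X$ be an independent standard Gaussian matrix. Then $(X,y)$ has the law of the data, where*

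$$X=HE^\top-E'G^\top-E'\Gamma E^\top+\Pi'\tilde X\Pi.\tag{10}$$

*Moreover,*

$$W=\sqrt d\,EA+\tilde O(1),\qquad U=\sqrt d\,E'B+\tilde O(1),\tag{11}$$

$$\sqrt d\,B^\top\Gamma A=\sum_{j=1}^TU_{j-1}^\top h_ja_j-\sum_{j=1}^T(g_jb_j)^\top W_{j-1}+\tilde O(1).\tag{12}$$

*Proof. The frames.* Put $\Delta_1=W_0-\sqrt d\,e_0\mathsf m^\top$ and $\Delta_j=W_{j-1}-W_{j-2}$ for $j\ge2$. Let $\Pi_j$ project onto the orthogonal complement of $E_0=e_0,E_1,\dots,E_j$. Choose a measurable polar decomposition

$$\Pi_{j-1}\Delta_j=E_jS_j,$$

where $S_j\succeq0$ and $E_j$ has $k$ orthonormal columns in the range of $\Pi_{j-1}$. Define $E'_j$ and $\Pi'_j$ likewise from $U_j-U_{j-1}$, starting with $\Pi'_0=I$. Then $E_j$ depends only on $g_1,\dots,g_{j-1}$, and $E'_j$ only on $s,y,h_1,\dots,h_j$.

*The matrix.* Define

$$X=se_0^\top+\sum_{j=1}^T\Big(\Pi'_{j-1}h_jE_j^\top-E'_jg_j^\top\Pi_j\Big)+\Pi'_T\tilde X\Pi_T.$$

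Reveal the variables in the order $(s,y),h_1,g_1,h_2,\dots$ Given those preceding $g_j$, the matrix $-E'_jg_j^\top\Pi_j+\Pi'_j\tilde X\Pi_j$ has the law of $\Pi'_{j-1}\tilde X\Pi_j$. Given those preceding $h_j$, the matrix $\Pi'_{j-1}h_jE_j^\top+\Pi'_{j-1}\tilde X\Pi_j$ has the law of $\Pi'_{j-1}\tilde X\Pi_{j-1}$. By backward induction, given $(s,y)$, the matrix $X$ has the law of $se_0^\top+\tilde X\Pi_0$, as required.

Expanding the projections gives (10), with blocks

$$\Gamma_{ij}=E_i'^\top h_j\quad(1\le i<j),\qquad\Gamma_{ij}=-g_i^\top E_j\quad(0\le j\le i).$$

Each entry is standard normal, so $\Gamma=\tilde O(1)$.

*The approximations.* First, $(I-\Pi_{j-1})\Delta_j=\tilde O(1)$. For $j=1$ this matrix vanishes. For $j\ge2$, condition on $g_1,\dots,g_{j-2}$. This fixes the $O(\log d)$ earlier columns $e$ of $E$ and makes each $e^\top\Delta_j$ centered. It is either Lipschitz in $g_{j-1}$, or a sum of independent entries with weights of unit norm. Gaussian concentration, or the Marcinkiewicz–Zygmund inequality, bounds it by $\tilde O(1)$.

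Orthogonality of martingale increments gives $\mathbb E\Delta_j^\top\Delta_j=da_j^2$ for $j<T$. For $j=T$ both sides are $O(1/d)$, and so is $\mathbb E\|W-W_{T-1}\|^2$. Lemma 5.2(iii) and a net now give

$$\|S_ju\|=\sqrt d\,\|a_ju\|+\tilde O(1)\qquad\text{uniformly over unit }u\in\mathbb R^k.$$

This implies $S_j=\sqrt d\,a_j+\tilde O(1)$. Indeed, let $S,S'\succeq0$ be $2\times2$ matrices with $|\|Su\|-\|S'u\||\le\delta$ for all unit $u$. Their eigenvalues differ by at most $\delta$, and $\|S^2-S'^2\|\le\delta(\|S\|+\|S'\|)$. The identity $S=(S^2+(\det S)I)/\operatorname{tr}S$ then gives $\|S-S'\|\le C\delta$, the case of traces $O(\delta)$ being trivial.

The same argument applies to the rows. Summing over increments,

$$W_{j-1}=\sqrt d\sum_{i=0}^jE_ia_i+\tilde O(1),\qquad U_j=\sqrt d\sum_{i=1}^jE'_ib_i+\tilde O(1).$$

This proves (11). Substituting these relations into $\sqrt d\sum_{i,j}b_i\Gamma_{ij}a_j$ proves (12), because each error is independent of the Gaussian block that multiplies it. ∎

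The pair $(w^0,f^0)$ satisfies (9) by (6), with $(\mathsf m,Q,\hat Q)=(m_*,\sigma_*^2,\kappa_*^2)$. The conditional Gaussian Poincaré inequality gives

$$Q-\mathcal C_W(S)\le\chi_R(\hat Q-S),\qquad\hat Q-\mathcal C_U(S)\le\chi_L(Q-S).\tag{13}$$

Hence $\hat Q-\hat Q_j\le\Lambda^j\hat Q$, and the pair is contracting.

Sections 6 and 7 apply to any coupling from Lemma 5.4 in which the first columns of $W,U,\mathsf g,\mathsf h$ are $w^0,f^0,\kappa_*g,\sigma_*h$. Let $\mathbf a,\mathbf b$ be the first columns of $A,B$, so that $\omega=H\mathbf a$ and $\kappa_*g=G\mathbf b$. We define $\gamma=\mathbf b^\top\Gamma\mathbf a$.

## 6 Proofs for the Gordon Lower Bound

Take fresh standard Gaussian vectors $\tilde g,\tilde h$, and put

$$G_+=(G,\tilde g),\qquad H_+=(H,\tilde h),\qquad\Gamma_+=\begin{pmatrix}\Gamma&E'^\top\tilde h\\-\tilde g^\top E&0\end{pmatrix}=\tilde O(1).$$

Extend $\mathbf a$ and $\mathbf b$ by a zero. Let $\xi=(\mathbf a',\mathbf b',\theta)$ range over $\|\mathbf a'\|^2\le q_+$, $\|\mathbf b'\|=\kappa_*$ and admissible $\theta$. Put $\xi_*=(\mathbf a,\mathbf b,\theta_*)$ and

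$$\omega'=H_+\mathbf a',\qquad g'=G_+\mathbf b'/\kappa_*,\qquad v'=\nu\sqrt d\,e_0+\kappa g',$$

$$Z(\xi)=\overline{\mathcal M_V(\omega')}+\overline{\mathcal N_\eta(v')}-\frac\kappa{\kappa_*}\sqrt d\,\mathbf b'^\top\Gamma_+\mathbf a'.$$

Expectations here are taken at fixed $\xi$. Note that $\Phi=d\mathcal A^\star+Z(\xi_*)$.

**Lemma 6.1.** *The following hold uniformly in $\xi$.*

*(i) $Z(\xi)-Z(\xi_*)=\tilde O\big(1+\sqrt d\,\|\xi-\xi_*\|\big)$.*

*(ii) $\|F(\nu_*\sqrt d\,e_0+\kappa_*g')-w^0\|\le\sqrt{d\chi_R}\,\|\mathbf b'-\mathbf b\|+\tilde O(1)$.*

*(iii) If $\mathbf a'_0=m_*$ and $\|\mathbf a'\|^2=q_*$, then $\|\phi(\omega')-f^0\|\le\sqrt{d\chi_L}\,\|\mathbf a'-\mathbf a\|+\tilde O(1)$.*

*Proof.* By Lemma 5.1, all these quantities are $d^C$-Lipschitz in $\xi$ with overwhelming probability. A net of mesh $d^{-C-1}$ has $e^{O(\log^2d)}$ points, so it suffices to treat a fixed $\xi$.

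The increment of $\mathcal M$ is $\|\xi-\xi_*\|$ times a sum of independent moderate variables. The gradient in $G_+$ of the increment of $\mathcal N$ is almost everywhere

$$w^0\mathbf b^\top-(\kappa/\kappa_*)\,w_\xi\mathbf b'^\top,$$

where $w_\xi$ attains $\mathcal N_\eta(v')$. By Lemma 5.1, its Frobenius norm is at most $C(\sqrt d+\|G_+\|)\|\xi-\xi_*\|$. Lemma 5.2 and $\Gamma_+=\tilde O(1)$ give (i).

For (ii), let $g,g'$ be standard Gaussian vectors with correlation $r\in[-1,1]$. Expanding a Lipschitz map $Y$ in Hermite polynomials, and using $1-r^j\le j(1-r)$, gives

$$\mathbb E\|Y(g)-Y(g')\|^2\le2(1-r)\,\mathbb E\|\nabla Y(g)\|_F^2.$$

Here $2(1-r)\kappa_*^2=\|\mathbf b'-\mathbf b\|^2$, so Lemma 5.2(iii) gives (ii). For (iii), apply the Hermite bound conditionally on $(s,y)$, average, and use Lemma 5.2(iii) again. ∎

*Proof of Proposition 4.1. Step 1: comparison.* Put

$$\mathbf a(w)=(E^\top w,\|\Pi w\|)/\sqrt d,\qquad\mathbf b(f)=(E'^\top f,\|\Pi'f\|)/\sqrt d.$$

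Call $(w,z)\in\mathcal K\times\mathbb R^n$ *compatible* if, for every $f$ of norm $\kappa_*\sqrt d$,

$$\langle f,H_+\mathbf a(w)-z\rangle\le\langle G_+\mathbf b(f),w\rangle+\sqrt d\,\mathbf b(f)^\top\Gamma_+\mathbf a(w).\tag{14}$$

Let $\mathcal S$ be a compact set of pairs determined by $(y,G,H)$. Condition on these variables, insert (10) into $\langle f,Xw/\sqrt d-z\rangle$, and apply Theorem 5.3 to $\tilde X$. The auxiliary objective is exactly the left side of (14) minus its right side. Therefore

$$\mathbb P\big(\exists(w,z)\in\mathcal S:\ z=Xw/\sqrt d\big)\le2\,\mathbb P(\mathcal S\text{ contains a compatible pair}).\tag{15}$$

*Step 2: the cost of a compatible pair.* Fix $\ell$. Outside an event of probability $e^{-(\log d)^\ell}$, all the $\tilde O$ estimates above hold with a factor $\varrho=(\log d)^{C_\ell}$, and the Gaussian matrices satisfy their norm bounds.

Let $(w,z)$ be compatible, with $\mathcal R(w)<\infty$. Put $\mathbf a'=\mathbf a(w)$ and $\tau=\|\omega'-z\|/\sqrt d$. Choose $f$ of norm $\kappa_*\sqrt d$ with $\omega'-z=\tau f/\kappa_*$, and put $\mathbf b'=\mathbf b(f)$. Then (14) reads

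$$d\tau\le\langle g',w\rangle+\sqrt d\,\mathbf b'^\top\Gamma_+\mathbf a'/\kappa_*.\tag{16}$$

In particular $\tau\le\sqrt{q_+}+1$. With $m=\mathbf a'_0$ and $\sigma^2=\|\mathbf a'\|^2-m^2$, we thus have $x=(m,\sigma,\tau)\in\mathcal X$. Choose $\theta$ within $1/d$ of the supremum in Assumption 2.4, and let $D=\|(x,\theta)-(x_*,\theta_*)\|$.

Let $\mathsf e\ge0$ be the total amount by which the objectives in (3), evaluated at $z$ and $w$, exceed $\mathcal M_V(\omega')$ and $\mathcal N_\eta(v')$. By definition,

$$\mathcal L(z)+\mathcal R(w)=\mathsf e+\mathcal M_V(\omega')+\mathcal N_\eta(v')+d\Big(\nu m-\frac{\tau^2}{2V}-\frac{\eta q}2\Big)+\kappa\langle g',w\rangle.$$

By (16), this is at least $\mathsf e+d\mathcal E(x,\theta)+Z(\xi)$. Lemma 6.1(i) gives

$$\mathcal L(z)+\mathcal R(w)-\Phi\ge\mathsf e+dD^p/K-\varrho\big(2+\sqrt d\,\|\xi-\xi_*\|\big).\tag{17}$$

If $p=\infty$, the term $dD^p/K$ is absent, the right side is at least $-C\varrho\sqrt d$, and we proceed to Step 4.

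*Step 3: contraction.* Put $N=\min(1,D+\sqrt{\mathsf e/d})$. We claim that

$$\|\xi-\xi_*\|\le C(N+\varrho/\sqrt d).\tag{18}$$

As $\xi$ is bounded, we may assume that $N$ is smaller than a constant. Both objectives at $\theta$ are then $(2K)^{-1}$-strongly convex, so $z$ and $w$ are within $C\sqrt{\mathsf e}$ of their minimizers.

Obtain $\mathbf a''$ from $\mathbf a'$ by replacing its entry $\mathbf a'_0$ by $m_*$ and multiplying the others by $\sigma_*/\sigma$. Then $\|\mathbf a''-\mathbf a'\|\le D$. Lemma 5.1(ii) and $|\tau-\tau_*|\le D$ give

$$\|w-F(\nu_*\sqrt d\,e_0+\kappa_*g')\|+\|f-\phi(H_+\mathbf a'')\|\le CN\sqrt d.$$

We also have the exact identities

$$\sqrt d\,\|\mathbf a'-\mathbf a\|=\|w-\sqrt d\,E\mathbf a\|,\qquad\sqrt d\,\|\mathbf b'-\mathbf b\|=\|f-\sqrt d\,E'\mathbf b\|.$$

Combining them with (11) and Lemma 6.1(ii)–(iii),

$$\begin{aligned}\|\mathbf a'-\mathbf a\|&\le\sqrt{\chi_R}\,\|\mathbf b'-\mathbf b\|+C(N+\varrho/\sqrt d),\\ \|\mathbf b'-\mathbf b\|&\le\sqrt{\chi_L}\,\|\mathbf a'-\mathbf a\|+C(N+\varrho/\sqrt d).\end{aligned}$$

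Since $\chi_L\chi_R\le1-1/K$, this proves (18), and also $\|w-w^0\|\le C(N\sqrt d+\varrho)$.

The right side of (17) is now at least $cdN^p-C\varrho\sqrt d\,N-C\varrho^2$. Young's inequality gives

$$\mathcal L(z)+\mathcal R(w)-\Phi\ge cd\big(\|w-w^0\|/\sqrt d\big)^p-C\varrho^2\varepsilon_d.$$

*Step 4: conclusion.* Let $\mathcal S$ consist of the pairs with $w\in\mathcal K$ and $\|z\|\le d$ that violate the bound just obtained by at least $1$. This set is compact, by lower semi-continuity, and is determined by $(y,G,H)$. On the event of Step 2 it contains no compatible pair. Since $\sup_{\mathcal K}\|Xw\|/\sqrt d\le d$ with overwhelming probability, (15) finishes the proof. ∎

## 7 Proofs for the Upper Bound

From here until the appendix we omit the stars. The following lemma evaluates a bilinear form of order $d$ with error $\tilde O(1)$. Let $\delta_0$ be the coordinate vector indexed by the teacher, so that $E\delta_0=e_0$.

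**Lemma 7.1.** *Let the vectors $\mathbf a,\mathbf b$ and the scalars $V,\eta',\nu$ be $\tilde O(1)$, and suppose that*

$$\begin{aligned}w&=\sqrt d\,E\mathbf a+\tilde O(1),&G^\top w&=dV\mathbf b+\tilde O(\sqrt d),\\ f&=\sqrt d\,E'\mathbf b+\tilde O(1),&H^\top f&=d(\eta'\mathbf a-\nu\delta_0)+\tilde O(\sqrt d).\end{aligned}\tag{19}$$

*With $\omega=H\mathbf a$ and $v=\nu\sqrt d\,e_0+G\mathbf b$, we have*

$$Xw/\sqrt d=\omega-Vf+\tilde O(1),\qquad X^\top f/\sqrt d=\eta'w-v+\tilde O(1),\tag{20}$$

$$\begin{aligned}\frac{\langle f,Xw\rangle}{\sqrt d}={}&\langle f,\omega\rangle-\frac V2\|f\|^2-\langle v,w\rangle+\frac{\eta'}2\|w\|^2\\&+d\Big(\frac V2\|\mathbf b\|^2+\nu\mathbf a_0-\frac{\eta'}2\|\mathbf a\|^2\Big)-\sqrt d\,\mathbf b^\top\Gamma\mathbf a+\tilde O(1).\end{aligned}\tag{21}$$

*The same holds when $w,f,\mathbf a,\mathbf b,V,\eta',\nu$ have entries in the ring $\mathbb R[\epsilon]/(\epsilon^2)$. Inner products and squared norms are then extended bilinearly, and estimates are read coefficientwise.*

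*Proof.* Put $w_E=\sqrt d\,E\mathbf a$ and $f_E=\sqrt d\,E'\mathbf b$. The norms of $G,H,X$ are $\tilde O(\sqrt d)$. By (10) and (19),

$$Xw_E/\sqrt d=\omega-Vf_E+\tilde O(1),\qquad X^\top f_E/\sqrt d=\eta'w_E-v+\tilde O(1),$$

which gives (20). By (10), exactly,

$$\langle f_E,Xw_E\rangle/\sqrt d=\langle f_E,\omega\rangle-\langle v,w_E\rangle+d\nu\mathbf a_0-\sqrt d\,\mathbf b^\top\Gamma\mathbf a.$$

Passing from $(f_E,w_E)$ to $(f,w)$ adds

$$\langle f-f_E,\omega-Vf_E\rangle+\langle\eta'w_E-v,w-w_E\rangle+\tilde O(1).$$

Now use $2\langle f-f_E,f_E\rangle=\|f\|^2-d\|\mathbf b\|^2+\tilde O(1)$ and its analogue for $w$. Only bilinear identities were used, so the proof also applies over $\mathbb R[\epsilon]/(\epsilon^2)$. ∎

*Proof of Proposition 4.2.* The pair $(w^0,f^0)$ satisfies (19) with $\eta'=\eta+\lambda$. The relations on the left are (11). Those on the right hold in expectation by Gaussian regression and (6), and Lemma 5.2 bounds the deviations. Thus (20) gives the first assertion.

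We next find, with overwhelming probability, a point $w^1\in\mathcal K$ such that

$$w^1=w^0+\tilde O(1),\qquad\lambda(\|w^1\|^2-dq)=0,\qquad\mathcal R(w^1)+\frac\eta2\|w^1\|^2-\langle v,w^1\rangle=\mathcal N_\eta(v)+\tilde O(1).$$

In case (a), take $w^1=w^0$. In case (b), $\|w_{\eta_1}\|^2$ is continuous and non-increasing in $\eta_1$ near $\eta$, and deviates from its mean by $\tilde O(\sqrt d)$. The intermediate value theorem gives $\eta_1=\eta+\tilde O(d^{-1/2})$ with $\|w_{\eta_1}\|^2=dq$. Take $w^1=w_{\eta_1}$. Lemma 5.1(ii) gives $w^1-w^0=\tilde O(1)$. By optimality of $w^1$, its excess over $\mathcal N_\eta(v)$ is at most

$$\tfrac12(\eta-\eta_1)(\|w^1\|^2-\|w^0\|^2)=\tilde O(1).$$

The pair $(w^1,f^0)$ also satisfies (19), so $z^1:=Xw^1/\sqrt d=z^0+\tilde O(1)$. All entries of $y,z^0,z^1$ are $\tilde O(1)$. For a smooth loss, $\nabla\mathcal L(z^0)=f^0$, and Taylor's formula gives

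$$\mathcal L(z^1)=\mathcal L(z^0)+\langle f^0,z^1-z^0\rangle+\tilde O(1).$$

Without smoothness, (2) gives the same relation with error $\tilde O(\sqrt d)$.

Insert $z^0=\omega-Vf^0$ and $\mathcal L(z^0)=\mathcal M_V(\omega)-V\|f^0\|^2/2$, and evaluate $\langle f^0,z^1\rangle$ by (21). Adding $\mathcal R(w^1)$ shows that $d\mathcal A_d(w^1)$ equals $\Phi$ up to the stated error. ∎

## 8 Proofs for Matching Upper and Lower Bounds

The two bounds share the random term $\Phi$. We now identify its law, in a form that also covers observables.

**Lemma 8.1.** *In the setting of Lemma 5.4, let $J=1$ if $k=1$, and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ if $k=2$. Let $\mathsf M(s,y,\mathsf h)$ and $\mathsf N(\mathsf g)$ satisfy $\nabla_{\mathsf h}\mathsf M=UJ$ and $\nabla_{\mathsf g}\mathsf N=-WJ$. Suppose that $\mathsf M$ is a sum of moderate functions of single rows. Suppose the same of $\mathsf N$, unless $(W,U)=(w^0,f^0)$. Then*

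$$\overline{\mathsf M}+\overline{\mathsf N}-\sqrt d\operatorname{tr}(JB^\top\Gamma A)=Y+\tilde O(1),$$

*where $Y$ is centered, $d_W(Y,N(0,\operatorname{Var}Y))\le(\log d)^C$, and*

$$\operatorname{Var}Y=\operatorname{Var}\mathsf M+\operatorname{Var}\mathsf N-d\operatorname{tr}\big(\hat QJ(\mathsf m\mathsf m^\top+Q)J\big)+O(1).\tag{22}$$

*If $(W,U)=(w^0,f^0)$, then $\operatorname{Var}Y\ge cd$.*

*Proof.* By (12), we may take $Y=Y_r+Y_c$, with the independent terms

$$Y_r=\overline{\mathsf M}-\sum_j\langle U_{j-1}J,h_ja_j\rangle,\qquad Y_c=\overline{\mathsf N}+\sum_i\langle W_{i-1}J,g_ib_i\rangle.$$

*The variance.* Gaussian integration by parts gives

$$\operatorname{Var}Y_r=\operatorname{Var}\mathsf M-\sum_j\mathbb E\|U_{j-1}Ja_j\|_F^2,\qquad\operatorname{Var}Y_c=\operatorname{Var}\mathsf N-\sum_i\mathbb E\|W_{i-1}Jb_i\|_F^2.$$

By construction,

$$\mathbb EU_{j-1}^\top U_{j-1}=d\sum_{i<j}b_i^2,\qquad\mathbb EW_{i-1}^\top W_{i-1}=d\sum_{0\le j\le i}a_j^\top a_j,$$

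with an error $O(1/d)$ in the second identity for $i=T$. Each pair $(i,j)$ thus occurs exactly once in the subtracted sums. This proves (22).

*Sums over rows.* For independent centered $\xi_i$ with total variance $\varsigma^2$, the Berry–Esseen bound in Wasserstein distance [21] is

$$d_W\Big(\sum_i\xi_i,\,N(0,\varsigma^2)\Big)\le C\varsigma^{-2}\sum_i\mathbb E|\xi_i|^3.$$

For $O(d)$ moderate variables, truncation bounds the last sum by $(\log d)^C\varsigma^2+1$. The distance is also at most $2\varsigma$, so it is always at most $(\log d)^C$. This treats $Y_r$, and also $Y_c$ when it is a sum over rows.

*The non-separable case.* Let $(W,U)=(w^0,f^0)$. Take a Brownian motion $\beta$ in $\mathbb R^d$ with $g_ib_i=\kappa(\beta_{t_i}-\beta_{t_{i-1}})$, where $t_i=\hat Q_i/\kappa^2$. The martingale $w(t)=\mathbb E[w^0\mid\beta_t]$ is a $C$-Lipschitz function of $\beta_t$. The Clark–Ocone formula gives

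$$Y_c=\int_0^1\langle u_t,\mathrm d\beta_t\rangle,\qquad u_t=-\kappa\big(w(t)-w(t_{i-1})\big)\quad\text{for }t_{i-1}<t\le t_i.$$

Since $\mathbb E\langle\beta_t,w(t)\rangle=td\tau$, Cauchy–Schwarz gives $\mathbb E\|w(t)-w(0)\|^2\ge td\tau^2$. By (13), $t_1\ge1/K$. Hence $\varsigma^2:=\operatorname{Var}Y_c\ge cd$.

Write $\mathsf D$ for the Malliavin derivative. Stein's equation and the duality $\mathbb E[Y_c\varphi(Y_c)]=\mathbb E[\varphi'(Y_c)\langle\mathsf DY_c,u\rangle]$ give the standard bound [22]

$$d_W(Y_c,N(0,\varsigma^2))\le\varsigma^{-1}\,\mathbb E\big|\langle\mathsf DY_c,u\rangle-\varsigma^2\big|.$$

Differentiating the stochastic integral,

$$\langle\mathsf DY_c,u\rangle=\int_0^1\|u_t\|^2\,\mathrm dt+\int_0^1\Big\langle\int_0^t(\mathsf D_ru_t)u_r\,\mathrm dr,\ \mathrm d\beta_t\Big\rangle,\qquad\|\mathsf D_ru_t\|\le C.$$

The first term has mean $\varsigma^2$ and, by the Poincaré inequality, variance $O(d)$. The second is centered, with variance $O(d)$ by Itô's isometry. The distance is therefore at most $C$. Independence of $Y_r$ and $Y_c$ finishes the proof. ∎

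### 8.1 Proof of the Main Statement

*Parts 1 and 2.* Lemma 5.2 gives $\Phi=d\mathcal A^\star+\tilde O(\sqrt d)$, so Propositions 4.1 and 4.2 prove part 1. For a smooth loss they give the growth bound of part 2, and

$$d\mathcal A_d^\star=\Phi+\tilde O(\varepsilon_d).\tag{23}$$

Since $\sqrt d\,(\varepsilon_d/d)^{1/p}=\varepsilon_d$, the growth bound implies $\hat w-w^0=\tilde O(\varepsilon_d)$. The estimate for $X\hat w$ follows from Proposition 4.2.

*Part 3.* Apply Lemma 8.1 with $k=1$, $\mathsf M=\mathcal M_V(\omega)$ and $\mathsf N=\mathcal N_\eta(v)$. With (23), this gives

$$d(\mathcal A_d^\star-\mathcal A^\star)=Y+\tilde O(\varepsilon_d),\qquad\operatorname{Var}Y=d\Sigma+O(1)\ge cd.$$

The error estimate also holds in $L^1$. Indeed, $\mathcal R\ge-Cd$ on $\mathcal K$, and the proof of Proposition 4.2 shows that $\mathcal R\le d^C$ at some point of $\mathcal K$. By (2), all the variables involved have second moment at most $d^C$, so exceptional events contribute negligibly. Dividing by $\sqrt d$ proves part 3.

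*Part 4, Step 1: the linear response.* Write $w=w^0$ and $f=f^0$. Products of vectors are entrywise, and derivatives of $R,\psi,L$ are evaluated at $w^0,z^0$. Take independent standard Gaussian vectors $g_\perp,h_\perp$, and numbers $\kappa_\perp,\sigma_\perp\ge0$ to be chosen. Set

$$\mathsf g=(\kappa g,\ \dot\kappa g+\kappa_\perp g_\perp),\qquad\mathsf h=(\sigma h,\ \dot\sigma h+\sigma_\perp h_\perp),\qquad\mathsf m=(m,\dot m)^\top,$$

and let $\hat Q,Q$ be the row covariances. With $\dot v=\dot\nu\sqrt d\,e_0+\mathsf g^{(2)}$ and $\dot\omega=\dot ms+\mathsf h^{(2)}$, define

$$\dot w=\frac{\dot v-\dot\eta w-\psi'}{R''+\eta},\qquad\dot z=\frac{\dot\omega-\dot Vf}{1+VL''},\qquad\dot f=L''\dot z.$$

For $\kappa_\perp=\sigma_\perp=0$, these are the $t$-derivatives of $w^0,z^0,f^0$. The added terms are conditionally centered. Differentiating (6) therefore shows that $W=(w,\dot w)$ and $U=(f,\dot f)$ satisfy (9), except possibly for the two $(2,2)$ entries. These entries require

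$$\sigma_\perp^2=c_1+\chi_R\kappa_\perp^2,\qquad\kappa_\perp^2=c_2+\chi_L\sigma_\perp^2,$$

where $c_1=\mathbb E\|\dot w\|^2/d-\dot m^2-\dot\sigma^2$ and $c_2=\mathbb E\|\dot f\|^2/d-\dot\kappa^2$ are evaluated at $\kappa_\perp=\sigma_\perp=0$. Both are non-negative by Bessel's inequality in $L^2$, applied to the directions $e_0$ and $w-m\sqrt d\,e_0$, and to the direction $f$. Since $\Lambda\le1-1/K$, the system has a non-negative solution of size $\tilde O(1)$. The entries of $W$ and $U$ are then moderate.

The pair is contracting. Its $(1,1)$ entries obey (13). For $r=\hat Q-S$, the Poincaré inequality gives

$$(Q-\mathcal C_W(S))_{22}^{1/2}\le\sqrt{\chi_Rr_{22}}+(\log d)^C\sqrt{r_{11}},$$

because $\partial\dot w/\partial\mathsf g^{(2)}=\nabla F$, while $\partial\dot w/\partial\mathsf g^{(1)}$ is diagonal with moderate entries. The rows satisfy the same bound with $\chi_L$. The square roots of the diagonal residuals after $j$ steps are thus at most $(\log d)^C(j+1)(1-1/K)^{j/2}$. We work from now on in the coupling of Lemma 5.4 for this pair, where part 2 also holds.

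*Step 2: the bilinear identities.* Let $\dot{\mathbf a},\dot{\mathbf b}$ be the second columns of $A,B$, and put $\eta'=\eta+\lambda$. Integrate by parts in the third and sixth equations of (6) and in their derivatives. This gives

$$\frac1d\sum_i\mathbb E\frac{\partial W_{il'}}{\partial\mathsf g_{il}}=\begin{pmatrix}V&\dot V\\0&V\end{pmatrix}_{ll'},\qquad\frac1d\sum_\mu\mathbb E\frac{\partial U_{\mu l'}}{\partial\mathsf h_{\mu l}}=\begin{pmatrix}\eta'&\dot\eta'\\0&\eta'\end{pmatrix}_{ll'}.$$

Combine these with the fifth equation, its derivative, (11) and Lemma 5.2(ii). We obtain (19) over $\mathbb R[\epsilon]/(\epsilon^2)$ for $w+\epsilon\dot w$, $f+\epsilon\dot f$, $V+\epsilon\dot V$, and so on. The coefficients of $\epsilon$ in (20) give

$$X\dot w/\sqrt d=\dot z+\tilde O(1),\qquad X^\top\dot f/\sqrt d=\lambda\dot w+\dot\lambda w-R''\dot w-\psi'+\tilde O(1).\tag{24}$$

Define

$$\mathsf M=\langle f,\dot\omega\rangle-\frac{\dot V}2\|f\|^2,\qquad\mathsf N=\Psi(w)-\langle\dot v,w\rangle+\frac{\dot\eta}2\|w\|^2,\qquad\Xi=\mathsf M+\mathsf N+d\dot c_*-\sqrt d\operatorname{tr}(JB^\top\Gamma A).$$

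Since $v-\eta w=R'$ and $\lambda\dot q=0$, the coefficient of $\epsilon$ in (21) gives

$$\frac{\langle\dot f,Xw\rangle+\langle f,X\dot w\rangle}{\sqrt d}=\Xi-\Psi(w)+\langle\dot f,z^0\rangle-\langle R',\dot w\rangle+\lambda\langle w,\dot w\rangle+\frac{\dot\lambda}2(\|w\|^2-dq)+\tilde O(1).\tag{25}$$

*Step 3: testing the optimality condition.* Put $\hat z=X\hat w/\sqrt d$ and $\delta=\hat w-w$. By part 2, both $\delta$ and $\hat z-z^0$ are $\tilde O(1)$. With overwhelming probability,

$$X^\top\nabla\mathcal L(\hat z)/\sqrt d+\nabla\mathcal R(\hat w)=\hat\lambda\hat w$$

for some $\hat\lambda$, which is zero in case (a). Comparison with (20) gives $\hat\lambda=\lambda+\tilde O(d^{-1/2})$.

Take the inner product with $\dot w$ and expand around $(w,z^0)$. The entries of $\dot w$ and $\dot z$ are $\tilde O(1)$, so the Taylor remainders contribute $\tilde O(1)$. Using the first relation of (24),

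$$\hat\lambda\langle\hat w,\dot w\rangle=\frac{\langle f,X\dot w\rangle}{\sqrt d}+\langle\dot f,\hat z-z^0\rangle+\langle R',\dot w\rangle+\langle R''\dot w,\delta\rangle+\tilde O(1).$$

Write $\hat z=(Xw+X\delta)/\sqrt d$, and insert (24) and (25). As $\Psi(\hat w)=\Psi(w)+\langle\psi',\delta\rangle+\tilde O(1)$, we obtain

$$\Psi(\hat w)=\Xi+(\lambda-\hat\lambda)\langle\hat w,\dot w\rangle+\frac{\dot\lambda}2(\|\hat w\|^2-dq)+\tilde O(1).$$

In case (a), the two middle terms vanish. On the sphere, $\|\hat w\|^2=dq$, and $\dot q=0$ gives $\langle\hat w,\dot w\rangle=\tilde O(\sqrt d)$. In both cases $\Psi(\hat w)=\Xi+\tilde O(1)$.

*Step 4: mean and variance.* Substituting (6) gives $\mathbb E(\mathsf M+\mathsf N)+d\dot c_*=\mathbb E\Psi(w^0)$. Direct differentiation gives $\nabla_{\mathsf h}\mathsf M=UJ$ and $\nabla_{\mathsf g}\mathsf N=-WJ$, so Lemma 8.1 applies. The trace in (22) equals

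$$(\dot\kappa m+\kappa\dot m)^2+(\dot\kappa\sigma+\kappa\dot\sigma)^2+\kappa^2\sigma_\perp^2+q\kappa_\perp^2.$$

The last two terms are exactly the contributions of $h_\perp$ to $\operatorname{Var}\mathsf M/d$ and of $g_\perp$ to $\operatorname{Var}\mathsf N/d$. Hence $\operatorname{Var}Y=d\Sigma_\Psi+O(1)$. Letting $T\to\infty$ in the variance computation removes the error and shows that $\Sigma_\Psi\ge0$. Exceptional events are handled as in part 3, which completes the proof. ∎

## Appendix A. Applications

**Reduction for $\mathcal R=0$.** Here $F(v)=v/\eta$. The first three equations of (6) give $\eta=1/V$, $\nu=m/V$ and $\kappa=\sigma/V$, and have an invertible Jacobian in $(\kappa,\nu,\eta)$. The other three express stationarity, with multiplier $\lambda$, of

$$\mathcal E_0(m,\sigma,V)=\alpha\,\mathbb EM_V(y_1,ms_1+\sigma h_1)-\frac{\sigma^2}{2V}.$$

The Jacobian condition of Assumption 2.5 therefore holds if this critical point is non-degenerate. Condition (b) is immediate. Also

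$$\Lambda=\alpha V_*^2\,\mathbb E(M_{V_*}'')^2,\qquad\operatorname{Var}\mathcal N_{\eta_*}(v)=d\kappa_*^2(m_*^2+\sigma_*^2/2).$$

Suppose that for each feasible $(m,\sigma)$ there is an admissible $V$, in a fixed compact subset of $(0,\infty)$, with

$$\mathcal E_0(m,\sigma,V)\ge\mathcal A^\star+c\,\|(m,\sigma,V)-(m_*,\sigma_*,V_*)\|^2.\tag{26}$$

Choose $\eta=1/V+c'(\tau^2-\sigma^2)$ with $c'>0$ small, $\nu=\eta m$ and $\kappa=\eta\tau$. Then $\mathcal E=\mathcal E_0+\frac{c'}2(\tau^2-\sigma^2)^2$, which gives Assumption 2.4 with $p=2$. Below, constants may depend on the model.

**Robust regression.** Both losses are even, non-constant and non-decreasing on $[0,\infty)$, with $\varphi'$ and $\varphi''$ bounded and Lipschitz. Let $\varphi_V$ be the Moreau envelope of $\varphi$, and put $\Theta(r,V)=\mathbb E\varphi_V(\xi+\sqrt r\,h_1)$. With $r=(m-\sqrt\rho)^2+\sigma^2$,

$$\mathcal E_0=\alpha\Theta(r,V)-\frac r{2V}+\frac{(m-\sqrt\rho)^2}{2V}.$$

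The function $\Theta$ is $C^2$ for $r\ge0$ and small $V\ge0$. Indeed $\partial_V\varphi_V=-(\varphi_V')^2/2$, and derivatives in $r$ fall on the density of the noise. By monotonicity of $\varphi$, we have $\partial_r\Theta(r,0)\ge c_0>0$ on the bounded range of $r$.

Substitute $r=t/\alpha$ and $V=u/\alpha$. As $\alpha\to\infty$, locally in $C^2$,

$$j_\alpha(t,u):=\alpha\big[\Theta(t/\alpha,u/\alpha)-\Theta(0,0)\big]-\frac t{2u}\ \longrightarrow\ c_1t-c_2u-\frac t{2u},$$

with $c_1,c_2>0$. For $t>0$ the limit has a non-degenerate maximum in $u$, with value $c_1t-\sqrt{2c_2t}$. This value has a unique minimum in $t$, which is non-degenerate and lies at a positive point.

For large $\alpha$, the implicit function theorem gives a non-degenerate critical point of $\mathcal E_0$ with $m_*=\sqrt\rho$, and (26) holds for $t$ near its value there. For other bounded $t$, some $u$ in a fixed compact interval gives a positive gap. For large $t$, the choice $u=1/c_0$ gives $j_\alpha\ge c_0t/2-C$. Thus (26) holds everywhere.

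Finally, $V_*$ and $\sigma_*^2$ are $O(1/\alpha)$. This gives weak convexity, case (a), and $\Lambda=O(1/\alpha)$.

**Spectral methods.** Here $M_V(y,\omega)=-\mathcal T(y)\omega^2/(2(1-V\mathcal T(y)))$. On the circle $m^2+\sigma^2=1$,

$$\mathcal E_0=-\tfrac12\big[m^2\zeta_1(V)+(1-m^2)\zeta_2(V)\big].$$

At $V_*$ we have $\zeta_1'>0>\zeta_2'$. There is thus a critical point with $m_*^2=-\zeta_2'/(\zeta_1'-\zeta_2')\in(0,1)$. Its Hessian in $(m^2,V)$ has determinant $-(\zeta_1'-\zeta_2')^2/4\ne0$, and $\Lambda=1+V_*^2\zeta_2'<1$. Weak convexity follows from $V_*\sup\mathcal T<1$.

At $V=V_*$, the function $\mathcal E_0$ is constant in $m$, and $\partial_V\mathcal E_0=-\frac12(\zeta_1'-\zeta_2')(m^2-m_*^2)$. The choice $V=V_*-c'(m^2-m_*^2)$, with $c'$ small, gives (26) for $m\ge0$. We conclude by Remark 2.2.
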